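# Continuity Laws for the Cost of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention is usually treated as a discrete operation whose cost is quadratic on any data. We show that its cost is set by the temporal continuity of the task, and we determine the exponents. Let $L$ be the sequence length and $\beta$ the bound on the logits. Let $\delta\ge L^{-2}$ bound the mean squared distance between adjacent tokens, an unnormalized form of the continuity score of Yu, Lyu and Erichson. Up to factors $L^\eta$ for any $\eta>0$, a causal Transformer or hybrid model with $D$ attention layers can be evaluated online, to inverse-polynomial accuracy, with

$$\text{time }\ L+L^2\min\{1,\beta^{2D-1}\delta\}\qquad\text{and recurrent state }\ L\min\{1,\beta^{D}\sqrt\delta\}.$$

For one layer, we give the law in terms of the scores at all lags. On Lipschitz inputs, it yields near-linear time with logits as large as $L$. The state bound is optimal unconditionally. The time bound is optimal under the Orthogonal Vectors hypothesis. For one layer, it is also optimal unconditionally among methods that combine values with nonnegative weights.

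## 1 Introduction

The choice between a Transformer and a recurrent model is often described as a trade between power and cost. Attention can compare every pair of tokens, and pays for this with quadratic time and a growing cache. Worst-case theory supports this picture: in logarithmic dimension, near-linear algorithms are known for logits of size $o(\log L)$, and larger logits allow attention to encode hard search problems (Alman and Song, 2023). The hard instances, however, jump arbitrarily from token to token. Sampled signals do not.

Yu, Lyu and Erichson (2026) proposed to organize sequential models around this distinction. They score a dataset by the similarity $\mu_t$ of tokens at lag $t$, and they observe that Transformers lose their lead over state-space models as the score grows. They also use continuity to speed up S4 by subsampling. Their theory concerns a single state-space layer. It leaves open both the treatment of Transformers and hybrids and the meaning of the score in any performance guarantee. This leads to our question:

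> *How much computation does a Transformer need on a task with a given continuity score, and when can a recurrent model replace it?*

We split it into three parts.

- **How fast can attention run on a continuous task?** Subsampling fixes one resolution for both queries and keys. It is better to pair coarse queries with fine keys, and fine queries with coarse keys, at all scales at once.
- **Can any algorithm do better?** A continuous sequence can hide a discrete problem in small pulses. The scores limit the number and size of these pulses, and the limit matches the cost of our algorithm.
- **How does continuity survive depth?** An attention layer can amplify temporal variation by a factor of order $\beta$. A real diagonal state-space recurrence does not amplify it, however selective its gate.

Related work is discussed in Appendix A. Our contributions are the following.

1. We give a deterministic online algorithm for causal attention whose running time is an explicit function of the continuity scores of the queries and keys (Theorem 1). It allows polynomially large logits in any dimension $L^{o(1)}$.
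2. We prove matching lower bounds for every admissible profile of scores. One is conditional and covers all algorithms. The other is unconditional and covers positive circuits (Theorem 2).
3. We determine the time and state exponents of Transformers and hybrids of any fixed depth from the continuity of the input alone (Theorem 3).

## 2 A continuous framework for attention

Let $Q=(q_i)$, $K=(k_i)$ and $(v_i)$ be sequences of length $L$ in the Euclidean unit ball of $\mathbb R^d$. Causal attention with inverse temperature $\beta\ge1$ computes

$$y_i=\frac{\sum_{j\le i}E_{ij}v_j}{\sum_{j\le i}E_{ij}},\qquad E_{ij}=\exp(\beta\langle q_i,k_j\rangle).$$

Large $\beta$ is natural on continuous data. If $q_i=k_i$ are unit vectors moving at speed $1/L$, then concentrating on the last $w$ tokens requires $\beta\gtrsim(L/w)^2$.

For a sequence $x$ and a lag $1\le t<L$, define

$$\delta_t(x)=\frac1L\sum_{i=1}^{L-t}\|x_{i+t}-x_i\|^2,\qquad V(x)=\sum_{i=1}^{L-1}\|x_{i+1}-x_i\|.$$

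For unit vectors and the cosine kernel, the score of Yu et al. (2026), evaluated on $x$, satisfies $\delta_t=4(1-t/L)(1-\bar K)(1-\mu_t)$, where $\bar K$ is their background similarity. Thus $\delta_t\le4(1-\mu_t)$. The two are comparable when $t\le L/2$ and $\bar K$ is bounded away from $1$. By Cauchy–Schwarz,

$$V\le L\sqrt{\delta_1},\qquad \delta_t\le t^2\delta_1.\tag{1}$$

We also count oscillations. Let $N(x,r)$ be the largest number of pairs $i_1<j_1\le i_2<j_2\le\cdots$ with $\|x_{j_p}-x_{i_p}\|>r$ for every $p$. Clearly $N(x,r)\le V(x)/r$.

An algorithm has *accuracy* $\epsilon$ if each output is within $\epsilon$ of the true one. It is *online* if it produces output $i$ before reading token $i+1$, and its *state* is the number of bits it keeps between tokens. Randomized algorithms must succeed with probability $2/3$.

In the theorems, $d=L^{o(1)}$ and $\beta=\lceil L^b\rceil$ for a fixed rational $b>0$. Inputs are fixed-point numbers with $O(\log L)$ bits, and time is measured on a word RAM with $O(\log L)$-bit words.

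## 3 How fast can attention run on a continuous task?

Fix a ratio $\rho\ge2$, a number of levels $J\ge1$ and a degree $m\ge0$. Put

$$r_l=2\rho^{-l},\qquad\theta=4\beta\rho^{-J}.$$

We cut a sequence $x$ into nested time segments. The first token of a segment is its *anchor*. Level $0$ has one segment. At level $l\ge1$, a segment starts at time $i$ if one starts there at level $l-1$, or if $x_i$ is farther than $r_l$ from the current level-$l$ anchor. Let $x_i^{(l)}$ be the level-$l$ anchor of token $i$, and let $n_l(x)$ be the number of level-$l$ segments.

Set $k_j^{(J+1)}=k_j$ and $w_j^{(l)}=k_j^{(l+1)}-k_j^{(l)}$, so that $k_j=k_1+\sum_{l=0}^Jw_j^{(l)}$. The detail $w_j^{(l)}$ has norm at most $r_l$. Its inner product with a query therefore barely changes when the query is replaced by its level-$(J-l)$ anchor.

Let $T_m$ be the degree-$m$ Taylor polynomial of $\exp$ at zero. Given the current query anchors $q^{(0)},\dots,q^{(J)}$, define polynomials in $\xi\in\mathbb R^d$ by

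$$\phi_{l,j}(\xi)=\exp\big(\beta\langle q^{(J-l)},w_j^{(l)}\rangle\big)\;T_m\big(\beta\langle \xi-q^{(J-l)},w_j^{(l)}\rangle\big).$$

*Table $l$* has one entry for each level-$l$ key segment $S$ seen so far:

$$P_l[S]=\sum_{j\in S}\phi_{l,j}\,\phi_{l+1,j}\cdots\phi_{J,j}\;\bar v_j,\qquad\bar v_j=(v_j,1).$$

For $l<J$, the factor $\phi_{l,j}$ is the same polynomial $\phi_{l,S'}$ for all $j$ in a level-$(l+1)$ segment $S'$. Hence

$$P_l[S]=\sum_{S'\subseteq S}\phi_{l,S'}\,P_{l+1}[S'].\tag{2}$$

> **Algorithm 1: Attention as a multirate recurrence.** For $i=1,\dots,L$:
> 1. Update the query anchors. For $l=J-1,\dots,0$, if a level-$(J-l)$ query segment starts at $i$, rebuild table $l$ by (2).
> 2. Update the key anchors. In each table, add the term $j=i$ to the entry whose segment contains $i$.
> 3. Evaluate the only entry of table $0$ at $q_i$. Output its first $d$ coordinates divided by the last.

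Large tables are rebuilt rarely, and the tables rebuilt often are small. We count one *table operation* for forming a factor $\phi$ and multiplying by it, for an addition, or for an evaluation.

**Lemma 1.** Suppose $\epsilon_0:=6(J+1)\theta^{m+1}\le1/2$. Algorithm 1 computes attention with weights $\tilde E_{ij}$ satisfying $|\tilde E_{ij}/E_{ij}-1|\le\epsilon_0$, and has accuracy $4\epsilon_0$. It stores $\sum_{l=0}^J n_l(K)$ polynomials of degree at most $m(J+1)$ and performs

$$O\Big(JL+\sum_{l=0}^{J-1}n_{J-l}(Q)\,n_{l+1}(K)\Big)$$

table operations. Moreover, $n_l(x)\le1+\sum_{l'=1}^{l}N(x,r_{l'})$.

All proofs are in Appendix B. When $m=0$, each table entry is just a vector, and we get a simple method valid in every dimension.

**Corollary 1.** For any $d$, $\beta\ge1$ and $0<\epsilon<1$, attention can be computed online with accuracy $\epsilon$ using

$$O\Big(dJL+dJ^2\,\frac{\beta\,V(Q)V(K)}{\epsilon}\Big)$$

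arithmetic operations and exponentials, where $J=O(\log(2\beta/\epsilon))$.

For comparison, merging tokens until no logit moves by more than $\epsilon$ can leave about $\beta V/\epsilon$ queries and as many keys. The cost of attending over them has an extra factor $\beta/\epsilon$.

Higher degrees give high accuracy, and a finer count of segments brings in the scores at all lags.

**Theorem 1.** Fix $c,\eta>0$. A deterministic online algorithm computes attention with accuracy $L^{-c}$ in time $O\big(L^\eta(L+\mathcal C)\big)$, where

$$\mathcal C=\max_{1\le s,t<L}\ \frac{L^2}{st}\,\min\big\{1,\ \beta^2\,\delta_s(Q)\,\delta_t(K)\big\}.\tag{3}$$

The algorithm does not need to know the scores, and the values may be arbitrary. Table 1 lists three cases. Its first row follows from (1) and $\min\{1,z^2\}\le z$. The other two follow by maximizing over $L^2/(st)$.

**Table 1.** The law for one attention layer, up to factors $L^\eta$.

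| Continuity of $Q$ and $K$ | Time | Near-linear when |
|---|---|---|
| $\delta_1\le\delta$ | $L+L^2\min\{1,\beta\delta\}$ | $\beta\le1/(L\delta)$ |
| $\delta_t\le(t/L)^{2H}$, $\ \frac12\le H\le1$ | $L+\min\{L^2,\beta^{1/H}\}$ | $\beta\le L^{H}$ |
| $\delta_t\le(t/L)^{2H}$, $\ 0<H\le\frac12$ | $L+L^2\min\{1,\beta^2L^{-4H}\}$ | $\beta\le L^{2H-1/2}$ |

Consider Lipschitz data with $\beta=L$. Adjacent tokens can have logits that differ by a constant, so even mild subsampling can change the answer. Attention is nevertheless computable to high accuracy in near-linear time.

## 4 Can any algorithm do better?

Call $f:[0,1]\to[0,\infty)$ a *profile* if it is nonincreasing and $2$-Lipschitz. The Lipschitz condition reflects the growth bound in (1). Given profiles $f_Q,f_K$, let $\mathcal T$ be the class of inputs with

$$\delta_t(X)\le L^{-f_X(\log_Lt)}\qquad\text{for all }t\text{ and }X\in\{Q,K\}.$$

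On this class $\mathcal C\le L^\omega$, where

$$\omega=\max_{\sigma_Q,\sigma_K\in[0,1]}\Big\{2-\sigma_Q-\sigma_K-\big(f_Q(\sigma_Q)+f_K(\sigma_K)-2b\big)_+\Big\}.$$

We test optimality in two ways. The first uses the *Orthogonal Vectors (OV) hypothesis* (Williams, 2005), in the following form. For no $\eta>0$ can a randomized algorithm decide in time $O(n^{2-\eta})$ whether two lists of $n$ vectors in $\{0,1\}^{\lceil\log_2^2n\rceil}$ contain an orthogonal pair, one vector from each list.

The second needs no hypothesis. A *positive circuit* takes scalar values $v_1,\dots,v_L$ as inputs. Each gate forms a nonnegative linear combination of two earlier nodes. The wiring and coefficients may depend on $(Q,K)$ in any way, at no cost, and accuracy is required for all $v\in[-1,1]^L$. This model includes pooling, token merging, sparse attention, positive feature maps and Algorithm 1 with $m=0$.

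**Theorem 2.** Suppose $\omega>1$, and fix $\eta>0$. The following hold in a dimension $d=O(\log^2L)$.

(a) Under the OV hypothesis, no randomized algorithm attains accuracy $1/50$ on $\mathcal T$ in time $O(L^{\omega-\eta})$. This holds even offline and with the fixed values $v_j=j/(2L)$.

(b) For every large power of two $L$, the class $\mathcal T$ contains a pair $(Q,K)$ for which every positive circuit of accuracy $(\ln L)^{-3}$ has at least $L^{\omega-\eta}$ gates. Conversely, $L^{\omega+o(1)}$ gates suffice on all of $\mathcal T$.

In particular, every row of Table 1 is tight. For the first row, with $\delta=L^{-2\nu}$ and $0\le\nu\le1$, take $f_X(\sigma)=(2\nu-2\sigma)_+$. For the others, take $f_X(\sigma)=2H(1-\sigma)$.

## 5 Beyond one layer: How does continuity survive depth?

Theorem 1 refers to the queries and keys of a given layer. A law for tasks should refer only to the input of the network, so we need to follow continuity through the layers. The difficulty is that, in causal attention, a newly arrived key can take over the output. The next lemma limits how often this happens.

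**Lemma 2.** For arbitrary keys and values in the unit ball, causal attention satisfies

$$V(y)\le3\beta V(Q)+4\beta+2\ln L.$$

If $z_0=0$ and $z_i=\alpha_iz_{i-1}+(1-\alpha_i)u_i$, with arbitrary $\alpha_i\in[0,1]$ and $|u_i|\le1$, then $V(z)\le V(u)+1$.

Up to scaling, the second recurrence is the zero-order-hold update of a stable real diagonal S4 or S6 mode.

We consider networks with a fixed number of blocks. A block maps a sequence $x$ in the unit ball to

$$x_i'=\Phi(x_i,z_i^1,\dots,z_i^h),$$

where $h=L^{o(1)}$ and $\Phi$ is an $L^{o(1)}$-Lipschitz map into the unit ball. Each $z^a$ is one of the following:

- an attention head with inverse temperature $\beta$, whose queries, keys and values are linear maps of $x_i$ with operator norm at most $1$;
- a gated recurrence as in Lemma 2, with $u_i=G(x_i)$ and $\alpha_i=\alpha(x_i)$, where $G$ is $L^{o(1)}$-Lipschitz and $\alpha$ is $L^{O(1)}$-Lipschitz.

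We assume that $\Phi$, $G$, $\alpha$ and the linear maps can be evaluated to any inverse-polynomial accuracy in time $L^{o(1)}$. Let $D\ge1$ be the number of blocks that contain attention.

**Theorem 3.** Fix $c,\eta>0$ and a rational $\nu\in[0,1]$. Consider inputs with $\delta_1(x)\le\delta:=L^{-2\nu}$, and put

$$\mathsf T=L+L^2\min\{1,\beta^{2D-1}\delta\},\qquad\mathsf S=L\min\{1,\beta^D\sqrt\delta\}.$$

(a) Every such network can be evaluated by a deterministic online algorithm with accuracy $L^{-c}$, time $O(\mathsf TL^\eta)$ and state $O(\mathsf SL^\eta)$.

(b) There is a Transformer with $D$ blocks and width $O(\log^2L)$ for which, at accuracy $1/50$, every randomized online algorithm needs state $\Omega(\mathsf SL^{-\eta})$. Under the OV hypothesis, no randomized algorithm evaluates it to that accuracy in time $O(\mathsf TL^{-\eta})$.

The state lower bound applies to every recurrent architecture, including S4, S6 and DeltaNet. The theorem therefore locates two boundaries, in the sense of exponents. Recurrent models with sublinear state can match all depth-$D$ Transformers exactly when $\delta\ll\beta^{-2D}$. Under OV, near-linear time suffices exactly when $\delta\le\beta^{1-2D}/L$. The gated recurrences in a hybrid move neither boundary.

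## 6 Conclusion

We have shown that the continuity score determines the time and state that a Transformer requires. The upper bounds come from a recurrence that trades query resolution against key resolution, and from the propagation of variation through causal layers. The lower bounds show that small pulses can use up all the variation that the score permits. This gives one precise reason why attention has less to offer over recurrence as a task becomes more continuous: the resources a recurrent model needs to reproduce it fall at a known rate.

## Appendix A Related Work

**Continuity of sequential models.** The score $\mu_t$ and the idea of exploiting continuity along the time axis come from Yu et al. (2026). Furuya et al. (2026) study approximation and generalization for causal Transformers uniformly in the context length. Our concern is the cost of evaluation.

**Fast attention.** Alman and Song (2023) obtain near-linear time for small logits by polynomial approximation, a device we use for our small remainders. Gupta et al. (2025) and Huang and Chen (2026) allow any temperature in fixed dimension, and Gupta et al. give hardness in slowly growing dimension. Zandieh et al. (2024) cluster keys online, and Chen et al. (2026) give streaming space bounds for general inputs. None of these bounds is expressed in terms of temporal continuity.

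**Butterfly algorithms.** Pairing fine cells in one variable with coarse cells in the other is the butterfly principle of Michielssen and Boag (1996) and Candès et al. (2009), developed for oscillatory kernels. We build the cells from the data stream, obtain relative error for every attention weight, and run the scheme causally. Yaras et al. (2025) fit a related Monarch structure to attention by optimization. They note that their method does not apply to autoregressive decoding.

**Lower bounds.** Reductions from OV to attention appear in Keles et al. (2023), and reductions from Index to cache size appear in Haris and Onak (2025). We add the pulse embedding and its amplification through depth. Theorem 2(b) is a weighted, approximate version of the biclique argument of Nechiporuk, Mehlhorn and Pippenger; see Jukna and Sergeev (2013).

Several fine-grained hypotheses were refuted in 2026 (Alman and Vassilevska Williams, 2026), and a refutation of the Exponential Time Hypothesis has been announced (OpenAI, 2026). We therefore do not appeal to SETH. To our knowledge, OV remains open.

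## Appendix B Proof of Theoretical Results

We first analyze the algorithm, then construct the hard inputs, and finally treat deep networks.

### B.1 The upper bounds

**Proof of Lemma 1.** A level-$l$ segment that does not start with a level-$(l-1)$ segment begins farther than $r_l$ from the preceding anchor. These pairs of times do not overlap, so $n_l\le n_{l-1}+N(x,r_l)$. Together with $n_0=1$, this gives the last claim.

Every token is within $r_l$ of its level-$l$ anchor. By nesting, $k_j^{(l+1)}$ belongs to the same level-$l$ segment as $k_j$, so $\|w_j^{(l)}\|\le r_l$. Hence

$$z_l:=\beta\langle q_i-q_i^{(J-l)},w_j^{(l)}\rangle\quad\text{satisfies}\quad|z_l|\le\beta r_{J-l}r_l=\theta<1.$$

Put $\tilde E_{ij}=e^{\beta\langle q_i,k_1\rangle}\prod_{l=0}^J\phi_{l,j}(q_i)$. The first factor is common to the row and cancels in the output. We have

$$\frac{\tilde E_{ij}}{E_{ij}}=\prod_{l=0}^JT_m(z_l)e^{-z_l},\qquad|T_m(z)e^{-z}-1|=\Big|\int_0^z\frac{u^me^{-u}}{m!}\,du\Big|\le3\theta^{m+1}\quad(|z|\le\theta).$$

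So the product is within $\epsilon_0$ of $1$. Since $\sum_jE_{ij}(v_j-y_i)=0$, the output error is

$$\frac{\|\sum_j(\tilde E_{ij}-E_{ij})(v_j-y_i)\|}{\sum_j\tilde E_{ij}}\le\frac{2\epsilon_0}{1-\epsilon_0}\le4\epsilon_0.$$

It remains to check that the tables are maintained correctly. Table $l$ involves only the query anchors at levels $0,\dots,J-l$. By nesting, these change only when a level-$(J-l)$ query segment starts. Step 1 then rebuilds table $l$ from table $l+1$, which is already up to date. Table $J$ never needs rebuilding.

Thus table $l<J$ is rebuilt at most $n_{J-l}(Q)$ times, each at cost $O(n_{l+1}(K))$. Steps 2 and 3 take $O(J)$ operations per token. ∎

We use two facts below:

$$\beta\,r_{J-l}\,r_{l+1}=\theta/\rho,\qquad nn'\le2L+(n-1)(n'-1)\quad(1\le n,n'\le L).\tag{4}$$

**Proof of Corollary 1.** Take $m=0$, $\rho=2$ and the least $J$ with $24(J+1)\theta\le\epsilon$. Then $J=O(\log(2\beta/\epsilon))$, and minimality gives $\theta>\epsilon/(48J)$. A geometric sum gives $n_l(x)-1\le2V(x)/r_l$. By (4), each of the $J$ products in Lemma 1 is at most $2L+8\beta V(Q)V(K)/\theta$. A table operation costs $O(d)$. ∎

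To pass from scores to oscillations, we use dyadic chaining with a random shift.

**Lemma 3.** With $\Lambda=\lfloor\log_2L\rfloor+1$,

$$N(x,r)\le4\Lambda^3\max_{1\le s<L}\frac Ls\min\Big\{1,\frac{\delta_s(x)}{r^2}\Big\}.$$

**Proof.** Choose $h$ uniformly from $\{0,\dots,2^\Lambda-1\}$. Call the intervals $[h+n2^p,h+(n+1)2^p]$, with $n\in\mathbb Z$ and $0\le p<\Lambda$, *dyadic*. Every integer interval in $[1,L]$ is a concatenation of at most $2\Lambda$ dyadic intervals. So each pair counted by $N(x,r)$ contains a dyadic interval over which $x$ moves by more than $r/(2\Lambda)$, and different pairs contain different ones.

Fix $s=2^p<L$. At most $L\min\{1,4\Lambda^2\delta_s/r^2\}$ intervals of length $s$ have such an increment. Each is dyadic with probability $1/s$. Take expectations and sum over $p$. ∎

**Proof of Theorem 1.** Lemma 1 gives $n_l(x)-1\le JN(x,r_l)$. Combine this with Lemma 3, (4) and the inequality $\min\{1,a\}\min\{1,a'\}\le\min\{1,aa'\}$. The number of table operations is

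$$O\big(JL+J^3\Lambda^6(\rho/\theta)^2\,\mathcal C\big).\tag{5}$$

Let $\rho$ be the least power of two that is at least $L^{\eta/8}$. Let $J$ be least with $\theta\le1/\rho$, and let $m=\lceil8(c+1)/\eta\rceil$. Then $J$ and $m$ are bounded, $\theta>\rho^{-2}$, and $\epsilon_0=O(L^{-c-1})$. Each polynomial has $(d+1)^{O(1)}=L^{o(1)}$ coefficients, and $(\rho/\theta)^2=O(L^{3\eta/4})$. This gives the claimed time, provided that $O(\log L)$-bit arithmetic suffices.

Compute the inner products in the factors $\phi$ exactly. Compute everything else in floating point, with $O(\log L)$-bit exponents and $p$-bit mantissas. Restore the common factor $e^{\beta\langle q_i,k_1\rangle}$, and expand the computed numerator and denominator into products of scalars. Each term has boundedly many factors and undergoes $L^{O(1)}$ roundings.

The terms belonging to key $j$ have total absolute value at most $L^{O(1)}E_{ij}$. Indeed, their exponential factors multiply to at most $e^{(J+1)\theta}E_{ij}$, and the coefficients of each Taylor factor have absolute sum at most $(m+1)(1+4\beta d)^m$. The total rounding error is therefore at most $2^{-p}L^{O(1)}\sum_jE_{ij}$. A suitable $p=O(\log L)$ makes its effect on the output $O(L^{-c-1})$. ∎

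### B.2 The lower bounds

Let $L$ be a large power of two. Let $\kappa$ be the least power of two with $R:=\kappa-1\ge64\ln^2L$.

A *pulse train* has codes $c_1,\dots,c_M\in\{0,1\}^R$, an amplitude $A\le1$ and an integer half-width $s$. Both $A$ and $s$ are powers of two, and $sM\le L/16$. Its peaks are at times $i_p=i_0+(2p-1)s$. It equals

$$x_i=\frac A\kappa\Big(1-\frac{|i-i_p|}s\Big)(1,c_p)\qquad\text{when }|i-i_p|<s,$$

and vanishes elsewhere. Since $\sum\|x_i\|^2\le2sMA^2$ and $\sum\|x_{i+1}-x_i\|^2\le2MA^2/s$, the bound (1) gives

$$\delta_t(x)\le\frac{8sM}L\,A^2\min\{1,t^2/s^2\}.\tag{6}$$

Key trains start at $i_0=L/8$ and have codes $c_p$. Query trains start at $i_0=3L/4$ and have codes $a_p$. Put $\Sigma=\operatorname{diag}(1/2,-1,\dots,-1)$.

**Lemma 4.** Suppose $q_i=\lambda_i(1,a_p)$ on query pulse $p$ and $k_j=\lambda_j'\Sigma(1,c_{p'})$ on key pulse $p'$, with $\lambda_i,\lambda'_j\ge0$. Suppose all other keys vanish, $v_j=j/(2L)$, and $\beta\lambda_i\lambda_j'\ge2\ln(100L)$ whenever $i$ and $j$ are peaks. At the peak $i$ of query pulse $p$, we have $y_i\le0.13$ if $a_p$ is orthogonal to some key code, and $y_i\ge0.1875$ otherwise.

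**Proof.** The logit on key pulse $p'$ is $\beta\lambda_i\lambda_j'(1/2-\langle a_p,c_{p'}\rangle)$. All other logits are zero. Values on key pulses are at most $1/8$.

If there is an orthogonal code, the positions outside the key pulses get total probability at most $1/100$. So $y_i\le1/8+1/200$. Otherwise all logits are nonpositive. The uniform average of $v_1,\dots,v_i$ exceeds $3/16$, and lowering the weights of values below this average only raises it. ∎

Accuracy $1/50$ distinguishes the two cases.

**Proof of Theorem 2.** We may assume $\eta\le\omega-1$. Fix a rational $0<\gamma<\min\{b,\eta/4\}$. By continuity, there are rationals $\sigma_X\in[0,1]$ and $F_X>f_X(\sigma_X)$, for $X\in\{Q,K\}$, with

$$2-\sigma_Q-\sigma_K-(F_Q+F_K-2b)_+\ge\omega-\gamma.$$

Put

$$e_X=\frac{(b-\gamma)F_X}{F_Q+F_K},\qquad\zeta_X=1-\sigma_X-(F_X-2e_X)_+.$$

The two numbers $F_X-2e_X$ have the same sign, so $\zeta_Q+\zeta_K\ge\omega-3\gamma>1$. Each $\zeta_X$ is at most $1$, so both are positive. Choose trains with

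$$s_X\in[L^{\sigma_X},2L^{\sigma_X}),\qquad A_X\in(\tfrac12L^{-e_X},L^{-e_X}],\qquad M_X=\lfloor L^{\zeta_X}/64\rfloor.$$

Let $Q$ be the query train, and let $K$ be $\Sigma$ times the key train. We have $s_XM_X\le L/32$, and (6) gives

$$\delta_t(X)\le L^{-F_X}\min\{1,t^2L^{-2\sigma_X}\}\le L^{-f_X(\log_Lt)}.$$

The last step uses monotonicity of $f_X$ when $t\ge L^{\sigma_X}$, and its Lipschitz bound otherwise. So $(Q,K)\in\mathcal T$ for every choice of codes. At peaks, $\beta\lambda_i\lambda_j'\ge L^\gamma/(4\kappa^2)$, so Lemma 4 applies.

*Part (a).* Pad an OV instance to lists of $L$ vectors in $\{0,1\}^R$. Split the lists into groups of at most $M_Q$ and $M_K$ vectors. Decide each of the $O(L^{2-\zeta_Q-\zeta_K})$ pairs of groups by Lemma 4, taking a majority over $O(\log L)$ runs. The total time is $L^{2-\eta+3\gamma+o(1)}$, which contradicts the OV hypothesis.

*Part (b).* For the converse, use (5) with the parameters of Corollary 1 and $\epsilon=(\ln L)^{-3}$. The normalizers depend only on $(Q,K)$, so the algorithm is a positive circuit with $(L+\mathcal C)L^{o(1)}$ gates.

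For the lower bound, draw all code bits independently, each equal to $1$ with probability $R^{-1/2}$. Join a query code to a key code by an edge when they are orthogonal. Each edge is present with probability $(1-1/R)^R\ge1/4$. Hence, with probability at least $1/7$, there are at least $M_QM_K/8$ edges.

If the graph contains an $R\times R$ biclique, then $R$ codes from one list vanish on a common set of at least $R/2$ coordinates. This has probability at most

$$2\cdot2^RL^R\,e^{-R\sqrt R/2}\le2(2L^{-3})^R.$$

We can therefore fix a graph with at least $M_QM_K/8$ edges and no such biclique. At least $M_Q/16$ query codes have degree at least $M_K/16$. We keep only the outputs at their peaks.

Take a positive circuit of accuracy $\epsilon=(\ln L)^{-3}$. Identify all values within each key pulse with a single variable, and set the remaining values to zero. Each retained output is now a row vector with $M_K$ entries, within $\epsilon$ in $\ell_1$ of the true row. In the true row, the edge entries are equal, each is at most $16/M_K$, and they sum to at least $1-\epsilon$. The circuit's row consequently has mass at most $2\epsilon$ on nonedges.

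We assign to each node $g$ a nonnegative vector $\mathbf r_g$ with fewer than $R$ nonzero entries. At an input, $\mathbf r_g$ is its linear form. At a gate $ag_1+a'g_2$, let $\mathbf w=a\mathbf r_{g_1}+a'\mathbf r_{g_2}$, let $\tau$ be its $R$-th largest entry, and set

$$\mathbf r_g=(\mathbf w-\tau)_+,\qquad\mathbf e_g=\min\{\mathbf w,\tau\}.$$

By induction, the linear form at any node $o$ is $\mathbf r_o$ plus a nonnegative combination of the vectors $\mathbf e_g$. A nonzero $\mathbf e_g$ has fewer than $2R$ nonzero entries and attains its maximum on at least $R$ columns. Call a row *exceptional* for $g$ if it has edges to all these columns. Fewer than $R$ rows are exceptional for each gate. For any other row, at least a fraction $1/(2R)$ of the mass of $\mathbf e_g$ lies on nonedges.

For an output row $o$, let $U_o$ be the union of the supports of $\mathbf r_o$ and of those $\mathbf e_g$ for which $o$ is exceptional. Outside $U_o$, only nonexceptional gates contribute, and their total mass is at most $2R\cdot2\epsilon$. So the true edge mass inside $U_o$ is at least $1-(4R+2)\epsilon\ge1/2$. This forces $|U_o|\ge M_K/32$. Summing over the retained rows,

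$$\frac{M_QM_K}{512}\le\sum_o|U_o|\le RM_Q+2R^2\cdot(\text{number of gates}).$$

The circuit thus has at least $L^{\zeta_Q+\zeta_K-o(1)}\ge L^{\omega-\eta}$ gates. ∎

### B.3 Deep networks

**Proof of Lemma 2.** Let $Y_i(q)$ be the output for query $q$ over the first $i$ keys, and let $Z_i(q)$ be its normalizer. The derivative of $Y_i$ in a direction $h$ is $\beta$ times the covariance of $v$ and $\langle k,h\rangle$ under the attention weights. So $Y_i$ is $\beta$-Lipschitz. The function $\ln Z_i$ is also $\beta$-Lipschitz.

Let $\pi_i=1-Z_{i-1}(q_i)/Z_i(q_i)$ be the weight of the newest key. Then

$$\|y_i-y_{i-1}\|\le2\pi_i+\beta\|q_i-q_{i-1}\|.$$

Using $1-1/u\le\ln u$, we also have

$$\pi_i\le\ln Z_i(q_i)-\ln Z_{i-1}(q_{i-1})+\beta\|q_i-q_{i-1}\|.$$

The logarithms telescope to at most $\ln L+2\beta$. This proves the first claim.

For the second, $z_i$ lies between $z_{i-1}$ and $u_i$. Therefore

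$$|z_i-z_{i-1}|+|u_i-z_i|=|u_i-z_{i-1}|\le|u_i-u_{i-1}|+|u_{i-1}-z_{i-1}|.$$

Sum over $i\ge2$ and use $|u_1-z_1|\le1$. ∎

**Proof of Theorem 3(a).** The input has variation at most $L\sqrt\delta$, and $L\sqrt\delta\ge1$. By Lemma 2, a block multiplies $1+V$ by at most $\beta L^{o(1)}$ if it contains attention, and by at most $L^{o(1)}$ otherwise. So the queries and keys of every head have variation at most

$$U=L^{1+o(1)}\sqrt\delta\,\beta^{D-1}.$$

Each block is $L^{O(1)}$-Lipschitz in the supremum norm over time. For a head, an input error $\epsilon$ changes the logits by at most $2\beta\epsilon$. For a recurrence, each step adds at most $L^{O(1)}\epsilon$ to the error. Hence, if we evaluate all components to a sufficiently high inverse-polynomial accuracy, every computed hidden sequence is within $L^{-c-1}$ of the exact one. Its variation then exceeds the exact variation by at most $2$.

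Run all heads online with the parameters from the proof of Theorem 1, adjusted to this accuracy. We have $n_l\le\min\{L,1+O(U/r_l)\}$. By (4), a head performs $O(L+\min\{L^2,\rho^3\beta U^2\})$ table operations. Since $r_J=\theta/(2\beta)$, it stores $O(\min\{L,\rho^2\beta U\})$ entries. The bounds follow because $\rho=O(L^{\eta/8})$. ∎

**Proof of Theorem 3(b).** The input is $x_i=(t_i,x_i^Q,x_i^K)$, where $t_i=i/(2L)$ and $x^Q,x^K$ are pulse trains. For a train of amplitude $A\le1/64$, let $s$ be the least power of two that is at least $\max\{1,2A/\sqrt\delta\}$. We may then use

$$M=\lfloor L/(16s)\rfloor=\Theta\big(\min\{L,L\sqrt\delta/A\}\big)\ge1\tag{7}$$

pulses. By (6), each train contributes at most $\delta/8$ to $\delta_1(x)$. The coordinate $t$ contributes at most $\delta/4$. So the input is admissible.

The first $D-1$ blocks amplify the pulses. Each has one head per pulse coordinate $\xi$, with query $\xi_i$ and with key and value $t_j$. It has one further head with query zero. Define

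$$\psi_i(z)=\frac{\sum_{j\le i}t_je^{zt_j}}{\sum_{j\le i}e^{zt_j}}.$$

The block keeps $t_i$ and replaces $\xi_i$ by $(\psi_i(\beta\xi_i)-\psi_i(0))/\kappa$. It then projects onto the unit ball, which has no effect on our inputs.

The derivative $\psi_i'(z)$ is the variance of $t_j$ under the weights $e^{zt_j}$, so it is nonnegative. For $0\le z\le1$, every normalized weight is at least $e^{-1/2}/i$. Hence, for $i>L/8$,

$$\psi_i'(z)\ge e^{-1/2}\,\frac{i^2-1}{48L^2}\ge10^{-4}.$$

Zero coordinates remain zero, and equal coordinates at the same time remain equal. A pulse token $\lambda(1,c)$ therefore becomes $\lambda'(1,c)$ with $\lambda'\ge10^{-4}\min\{\beta\lambda,1\}/\kappa$. After $D-1$ blocks, the coefficient at each peak is at least $L^{-o(1)}\min\{\beta^{D-1}A,1\}$.

The last block outputs a single head with query $x^Q$, key $\Sigma x^K$ and value $t$. Lemma 4 applies whenever, for some fixed $\gamma>0$,

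$$\beta\,\min\{\beta^{D-1}A_Q,1\}\,\min\{\beta^{D-1}A_K,1\}=\Omega(L^\gamma).\tag{8}$$

Fix a rational $0<\gamma<\min\{b/2,\eta/4\}$.

*Time.* If $\mathsf TL^{-\eta}=o(L)$, there is not enough time to write the output. Otherwise take $A_Q=A_K=\Theta(L^\gamma\beta^{1/2-D})$. Then (8) holds, and (7) gives $M^2=\Omega(\mathsf TL^{-2\gamma})$. Split an OV instance into $O(L^2/M^2)$ pairs of groups as before. An algorithm with time $O(\mathsf TL^{-\eta})$ would solve OV in time $L^{2-\eta+2\gamma+o(1)}$.

*State.* Take one query pulse with $A_Q=1/64$, and take $A_K=\Theta(L^\gamma\beta^{-D})$. Again (8) holds, and the key train has $M=\Omega(\mathsf SL^{-\gamma})$ pulses.

In the Index problem, Alice holds $M$ bits and sends one message to Bob, who must recover the bit at a position known only to him. This requires $\Omega(M)$ bits, even with shared randomness and error probability $1/3$ (Kremer et al., 1999).

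Write $\mathbf p$ for the $\log_2L$-bit expansion of $p$, and $\bar{\mathbf p}$ for its complement. Alice gives key pulse $p$ the code $(\mathbf p,\bar{\mathbf p})$ if her $p$-th bit is $1$, and the all-ones code otherwise. To ask for bit $p$, Bob uses the query code $(\bar{\mathbf p},\mathbf p)$. Short codes are padded with zeros. Bob's code is orthogonal to some key code exactly when the requested bit is $1$.

Alice runs the online algorithm on the first $L/2$ tokens and sends its state. Bob continues the run and recovers the bit by Lemma 4. So the state has $\Omega(M)=\Omega(\mathsf SL^{-\eta})$ bits. ∎

## Appendix C Limitations

Our results concern evaluation and representation. They do not explain why a trained S4 model can reach lower error than a Transformer, and our recurrent simulator is not itself an S4 or S6 network. The time lower bound for unrestricted algorithms depends on OV. The deep law uses only the lag-one score and assumes fixed depth, and positional encodings count toward the variation of the input. Running times are totals over the sequence, not bounds on each step. Finally, the high-accuracy algorithm has a large polynomial overhead in the dimension. The method of Corollary 1 avoids this overhead, but we have not tested it experimentally.
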